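\documentclass[a4paper,10pt]{article}
\usepackage[margin=29mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\setlist[enumerate,1]{label={\upshape(\roman*)},itemsep=2pt}
\newcommand{\RR}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\assume}{Assumptions~\ref{A1} and~\ref{A2}}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclareMathOperator*{\esssup}{ess\,sup}

\title{Sharp Convergence Conditions for Newton's Method\\ in Nonlinear Optimal Control}
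\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how close to a solution, and in which norm, Newton's method for a nonlinear optimal control problem has to be started. If the second variation is coercive with constant $\alpha$, the worst-case radius of convergence in $L^\infty$ has exact order $\alpha^{3/2}$. This improves the radius of order $\alpha^2$ found by Feng and Zhang. We then show that a Newton step is, up to a small remainder, a finite-dimensional Newton step for the Hamiltonian, taken separately at each time. It follows that the quadratic error estimate holds in $L^2$ if and only if the Hamiltonian, evaluated at the optimal state and adjoint, is quadratic in the control. Without any structural assumption, we characterize the bounded sets in which an $L^1$-small initial error may take its values while the method converges uniformly and quadratically in $L^\infty$. Under a growth condition the characterization extends to full $L^1$-balls. The method is not modified in any of these results.

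\medskip\noindent\textbf{Keywords.} optimal control, Newton's method, two-norm discrepancy, radius of convergence, quadratic convergence

\smallskip\noindent\textbf{Mathematics Subject Classification (2020).} 49M15, 49K15, 65J15
\end{abstract}

\section{Introduction}

Fix $T>0$. A control $u\in L^2(0,T;\RR^m)$ determines a state $x:[0,T]\to\RR^n$ through
\begin{equation}\label{state}
 \dot x(t)=b(t,x(t),u(t)),\qquad x(0)=x_0,
\end{equation}
and the problem is to minimize
\begin{equation}\label{cost}
 J(u)=\int_0^T f(t,x(t),u(t))\dd t+g(x(T)).
\end{equation}
The Hamiltonian is $H(t,x,u,p)=b(t,x,u)^\top p+f(t,x,u)$, and the adjoint $p$ of $u$ solves
\begin{equation}\label{adjoint}
 -\dot p(t)=H_x(t,x(t),u(t),p(t)),\qquad p(T)=g_x(x(T)).
\end{equation}
Newton's method minimizes the second-order model of $J$ at the current control $u^k$, which is a linear-quadratic control problem. When $J''(u^k)$ is coercive, this gives
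\begin{equation}\label{newton}
 u^{k+1}=u^k-J''(u^k)^{-1}J'(u^k).
\end{equation}

Let $\bar u$ be a solution with $J''(\bar u)\ge\alpha I$ on $L^2$. The textbook analysis of \eqref{newton} cannot be carried out in $L^2$, because $J''$ is in general continuous only with respect to the $L^\infty$-norm. This is the two-norm discrepancy. One usually responds by starting in a small $L^\infty$-ball, or by restricting the way in which the control enters the problem. We ask how much of either restriction is needed.

\subsection{Related work}

The two-norm technique was developed by Maurer \cite{Maurer} and Malanowski \cite{Malanowski}, among others. For the Lagrange--Newton method, Alt \cite{Alt90} obtained convergence in the weaker norm for control-affine dynamics and control-quadratic costs. General problems were treated in the stronger norm by Alt and Malanowski \cite{AM} and by Dontchev, Hager, Poore and Yang \cite{DHPY}; see \cite{Alt94} for estimates of the radius. Casas and Mateos \cite{CM} allow box constraints and prove quadratic convergence from an $L^2$-neighborhood. They assume that $J'(u)=\kappa u+\Phi(u)$, where $\Phi$ is smooth and has a compact derivative. In other Newton-type methods the gap between the norms is closed by an additional smoothing step \cite{KS,UU}.

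The closest work, and our starting point, is that of Feng and Zhang \cite{FZ} on the iteration \eqref{newton}. They prove quadratic convergence in $L^\infty$ from an explicit $L^\infty$-ball \cite[Theorem~5.4]{FZ}. Its radius has order $\alpha^2$ as $\alpha\to0$ with the other constants fixed. They also prove quadratic convergence in $L^2$ when $b_{uu}$ and $f_{uu}$ do not depend on $u$ \cite[Theorem~5.5]{FZ}. Since $b_u$ is bounded in their setting, this hypothesis makes $b$ affine and $f$ quadratic in the control.

Two older ideas enter our proofs. Perturbations that are bounded in $L^\infty$ and small in $L^1$, and their splitting into a uniformly small part and a part with small support, come from the theory of Pontryagin minima \cite{MO,BO}. Testing with functions of small support is the classical way to prove that a superposition operator which is Fr\'echet differentiable from $L^\beta$ to itself, $\beta<\infty$, is affine \cite{AZ}.

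\subsection{Main results}

We work under the smoothness and coercivity hypotheses of \cite{FZ}. Let $\bar x,\bar p$ be the state and adjoint of $\bar u$. Define the \emph{frozen Hamiltonian} and its Newton map on $\RR^m$ by
\begin{equation}\label{frozen}
 h_t(w)=H(t,\bar x(t),\bar u(t)+w,\bar p(t)),\qquad N_t(w)=w-h_t''(w)^{-1}h_t'(w).
\end{equation}

First, suppose that $h_t''(0)\ge\lambda I$ with $\lambda\ge\alpha$; the value $\lambda=\alpha$ is always admissible. We prove quadratic convergence from an $L^\infty$-ball of radius $c\,\alpha\sqrt\lambda\ge c\,\alpha^{3/2}$, with $c$ independent of $\alpha$ and $\lambda$ (Theorem~\ref{Tradius}). This order is optimal in both parameters (Theorem~\ref{Tsharp}).

Second, for $2\le\beta<\infty$, the estimate $\norm{u^{k+1}-\bar u}_\beta\le c\norm{u^k-\bar u}_\beta^2$ holds on an $L^\beta$-ball if and only if $h_t$ is quadratic for almost every $t$ (Theorem~\ref{Tbeta}). This condition is strictly weaker than the one in \cite{FZ} and permits dynamics that are nonlinear in the control. When it fails, there is not even a superlinear estimate.

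Third, we remove the structural assumption altogether. Let $W\ni0$ be any bounded subset of $\RR^m$, and consider all initial errors that take values in $W$ and are small in $L^1$. Newton's method converges uniformly from these controls, with uniformly coercive subproblems, if and only if the iterations $w\mapsto N_t(w)$ have the corresponding property on $W$. The convergence is then quadratic in $L^\infty$ (Theorem~\ref{Tbasin}). For scalar controls the criterion reduces to positive curvature and the absence of two-cycles (Proposition~\ref{Pscalar}). Theorem~\ref{Tball} treats full $L^1$-balls under a growth condition on $N_t$.

The second and third results rest on a pointwise expansion of the Newton step (Theorem~\ref{Tstep}). The necessity statements concern estimates that are uniform in the initial control, like those proved in \cite{FZ,CM}. We do not optimize the dependence of the constants on $T$.

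\subsection{Organization of the paper}

Section~2 fixes the setting. Section~3 derives the pointwise expansion. Section~4 determines the radius of convergence in $L^\infty$. Section~5 contains the characterizations of convergence in weaker norms and ends with examples.

\section{Notation and preliminaries}

\subsection{Notation}

$\triangleright$ \emph{Spaces.} We write $L^\beta=L^\beta(0,T;\RR^m)$, with norm $\norm{\cdot}_\beta$, and $\langle\cdot,\cdot\rangle$ for the inner product of $L^2$. Controls always belong to $L^2$. Euclidean norms and the induced operator norms are denoted by $|\cdot|$. A measurable set $E\subset[0,T]$ has measure $|E|$ and indicator function $\one_E$.

$\triangleright$ \emph{Evaluation along a control.} Given $u$, with state $x$ and adjoint $p$, a symbol such as $H_{uu}[t]$ means $H_{uu}(t,x(t),u(t),p(t))$. A bar marks objects associated with $\bar u$.

$\triangleright$ \emph{Errors.} Let $\mu(s)=\min\{s,s^2\}$ for $s\ge0$. For a control $u$ put
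\[
 e=u-\bar u,\qquad \eps=\norm e_1,\qquad \omega=\int_0^T\mu(|e(t)|)\dd t .
\]
The error after one Newton step from $u$ is $e^+$. For the iterate $u^k$ we write $e^k,\eps_k,\omega_k$. The function $\mu$ is increasing, and for $a,s,s'\ge0$ and $\gamma\in[1,2]$,
\begin{equation}\label{mu}
 \mu(as)\le\max\{a,a^2\}\mu(s),\qquad \mu(s+s')\le4\mu(s)+4\mu(s'),\qquad \mu(s)\le s^\gamma .
\end{equation}
Integrating separately over $\{|e|\le1\}$ and $\{|e|>1\}$ gives
\begin{equation}\label{omega}
 \omega\le\eps\le\sqrt{T\omega}+\omega,\qquad\text{and hence}\quad \eps^2\le(1+\sqrt T)^2\omega\quad\text{if }\eps\le1 .
\end{equation}

$\triangleright$ \emph{Constants.} The letter $C$ denotes constants that depend only on $T$, $|x_0|$, $\norm{\bar u}_1$ and the number $L$ below. Any further dependence is shown by subscripts. In particular, $C$ does not depend on $\alpha$.

\subsection{Preliminaries}

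Up to the value of $L$, the following is equivalent to Assumptions~2.1 and~2.2 of \cite{FZ}.

\begin{assumption}\label{A1}
The functions $b,f$ are measurable in $t$, and $b,f,g$ are twice differentiable in $(x,u)$. There is $L>0$ such that, for all $t$:
\begin{enumerate}
\item $b,f,g$ and their first derivatives are bounded by $L$ at $(x,u)=(0,0)$;
\item $b_x$ and $b_u$ are bounded by $L$;
\item the second derivatives of $b,f,g$ are bounded by $L$ and are $L$-Lipschitz in $(x,u)$.
\end{enumerate}
\end{assumption}

For a control $u$ and a direction $v\in L^2$, let $y$ and $\psi$ solve
\begin{equation}\label{var}
\begin{aligned}
 \dot y&=b_x[t]y+b_u[t]v, & y(0)&=0,\\
 -\dot\psi&=b_x[t]^\top\psi+H_{xx}[t]y+H_{xu}[t]v,\qquad & \psi(T)&=g_{xx}(x(T))y(T).
\end{aligned}
\end{equation}
Define
\[
 R(t)=H_{uu}[t],\qquad (Kv)(t)=H_{ux}[t]y(t)+b_u[t]^\top\psi(t),
\]
and identify $R$ with the corresponding multiplication operator.

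\begin{lemma}[{\cite[Proposition~3.3 and Theorem~3.6]{FZ}}]\label{Lder}
Under Assumption~\ref{A1}, $J$ is Fr\'echet differentiable on $L^2$ with $J'(u)=H_u[\cdot]$. The map $J'$ is G\^ateaux differentiable, and $J''(u)=R+K$ is a bounded self-adjoint operator on $L^2$.
\end{lemma}

\begin{assumption}\label{A2}
The control $\bar u\in L^2$ satisfies $J'(\bar u)=0$ and $J''(\bar u)\ge\alpha I$ for some $\alpha>0$.
\end{assumption}

We need neither global optimality nor boundedness of $\bar u$.

Gronwall's inequality gives $\norm{\bar x}_\infty+\norm{\bar p}_\infty\le C$. Thus $h_t''$ is bounded by $C$ and is $C$-Lipschitz. Since $h_t'(0)=0$ for a.e.\ $t$, the function
\begin{equation}\label{sigma}
 \sigma_t(w)=h_t''(w)w-h_t'(w)=\int_0^1\bigl(h_t''(w)-h_t''(sw)\bigr)w\dd s
\end{equation}
satisfies $|\sigma_t(w)|\le C\mu(|w|)$. We have $N_t(w)=h_t''(w)^{-1}\sigma_t(w)$ wherever the inverse exists. Consequently, if $h_t''\ge\nu I$ at the points $w$ and $w'$, where $\nu>0$, then
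\begin{equation}\label{Nbounds}
 |N_t(w)|\le C_\nu\,\mu(|w|),\qquad |N_t(w)-N_t(w')|\le C_{\nu,M}|w-w'|\quad\text{if }|w|,|w'|\le M .
\end{equation}

\section{Pointwise analysis of the Newton step}

Introduce the residual $\rho=J''(u)e-J'(u)$. The Newton equation at $u$ then reads
\begin{equation}\label{erroreq}
 J''(u)e^+=\rho .
\end{equation}
We estimate both sides of this equation, assuming smallness of $e$ only in $L^1$.

\subsection{Estimates for the second derivative and the residual}

The first lemma is a variant of the Gronwall estimates in \cite[Lemmas~3.1 and~3.4]{FZ}.

\begin{lemma}\label{Lbasic}
Let \assume{} hold and let $\eps\le1$. Then, for a.e.\ $t$ and all $v\in L^2$,
\begin{gather}
 \norm{x-\bar x}_\infty+\norm{p-\bar p}_\infty\le C\eps,\qquad |R(t)-h_t''(e(t))|\le C\eps,\label{ER}\\
 \norm{Kv}_\infty\le C\norm v_1,\qquad \norm{(K-\bar K)v}_2\le C\sqrt\omega\,\norm v_2 .\label{EK}
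\end{gather}
\end{lemma}

\begin{proof}
Gronwall's inequality for \eqref{state} gives $\norm x_\infty\le C$ and $\norm{x-\bar x}_\infty\le C\eps$. As $|f_x|\le C(1+|x|+|u|)$, the same inequality for \eqref{adjoint} gives $\norm p_\infty\le C$. The nonzero blocks of the Hessian of $H$ in $z=(x,u,p)$ are $H_{xx},H_{xu},H_{uu},b_x,b_u$ and their transposes. Therefore
\begin{equation}\label{hess}
 \nabla_z^2H(t,\cdot)\ \text{ is bounded and Lipschitz on }\ \RR^n\times\RR^m\times\{|p|\le C\},
\end{equation}
with constants of type $C$. In particular $H_x$ is Lipschitz on this convex set. Subtracting the adjoint equations gives $\norm{p-\bar p}_\infty\le C\eps$, and \eqref{ER} follows.

From \eqref{var} we get $\norm y_\infty+\norm\psi_\infty\le C\norm v_1$, which proves the first bound in \eqref{EK}. Put $d(t)=\eps+\min\{1,|e(t)|\}$. By \eqref{omega}, $\norm d_2\le C\sqrt\omega$. By \eqref{hess}, the blocks of the Hessian along $u$ and along $\bar u$ differ by at most $Cd(t)$. Subtracting the two systems \eqref{var} and applying Gronwall's inequality, we obtain
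\[
 \norm{y-\bar y}_\infty+\norm{\psi-\bar\psi}_\infty\le C(\eps+\norm d_1)\norm v_1+C\norm{dv}_1\le C\sqrt\omega\,\norm v_2 .
\]
Hence $|((K-\bar K)v)(t)|\le C(d(t)+\sqrt\omega)\norm v_2$, which proves the second bound.
\end{proof}

\begin{lemma}\label{Lres}
Let \assume{} hold and let $\eps\le1$. Then
\begin{equation}\label{Eres}
 |\rho(t)-\sigma_t(e(t))|\le C\bigl(\eps|e(t)|+\omega\bigr)\qquad\text{for a.e. }t .
\end{equation}
In particular,
\begin{equation}\label{Eres2}
 \norm\rho_1\le C\omega,\qquad \norm\rho_2\le C\norm e_4^2,\qquad \norm\rho_\infty\le C\norm e_\infty^2 .
\end{equation}
\end{lemma}

\begin{proof}
Put $\xi=x-\bar x$ and $\pi=p-\bar p$. Unless stated otherwise, coefficients are evaluated along $u$. The Taylor remainder $\Delta=\nabla_z^2H(z)(z-\bar z)-\nabla_zH(z)+\nabla_zH(\bar z)$ has the components
\begin{align*}
 \Delta_1&=H_{xx}\xi+H_{xu}e+b_x^\top\pi-(H_x-\bar H_x),\\
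 \Delta_2&=H_{ux}\xi+H_{uu}e+b_u^\top\pi-H_u,\\
 \Delta_3&=b_x\xi+b_ue-(b-\bar b),
\end{align*}
where we used $\bar H_u=0$. By \eqref{hess}, \eqref{ER} and \eqref{mu}, we have $|\Delta|\le C\mu(|z-\bar z|)\le C(\eps^2+\mu(|e|))$. Thus $\norm\Delta_1\le C\omega$ by \eqref{omega}.

Let $y,\psi$ solve \eqref{var} with $v=e$, and set $Y=y-\xi$ and $\Psi=\psi-\pi$. Then
\[
 \dot Y=b_xY+\Delta_3,\quad Y(0)=0,\qquad -\dot\Psi=b_x^\top\Psi+H_{xx}Y+\Delta_1,
\]
and $|\Psi(T)-g_{xx}(x(T))Y(T)|\le C\eps^2$. Gronwall's inequality gives $\norm Y_\infty+\norm\Psi_\infty\le C\omega$. By Lemma~\ref{Lder},
\[
 \rho=\Delta_2+H_{ux}Y+b_u^\top\Psi,\qquad\text{so}\quad \norm{\rho-\Delta_2}_\infty\le C\omega .
\]
Finally,
\[
 \Delta_2-\sigma_t(e)=\bigl(R-h_t''(e)\bigr)e+\bigl[H_{ux}\xi+b_u^\top\pi-H_u(t,x,u,p)+H_u(t,\bar x,u,\bar p)\bigr].
\]
The first term is at most $C\eps|e|$. The bracket is a Taylor remainder in $(x,p)$ at fixed $u$, so it is at most $C\eps^2\le C\omega$. This proves \eqref{Eres}. The bounds \eqref{Eres2} follow from $|\sigma_t(w)|\le C\mu(|w|)$, \eqref{omega}, $\omega\le\norm e_2^2$ and H\"older's inequality.
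\end{proof}

\subsection{Coercivity under perturbations that are small in the mean}

The first assertion below is the classical Legendre condition. The proof of (ii) uses the splitting idea of \cite{MO,BO}.

\begin{lemma}\label{Lcoer}
Let \assume{} hold and let $\eps\le1$.
\begin{enumerate}
\item If $J''(u)\ge\eta I$ with $\eta>0$, then $R(t)\ge\eta I$ a.e., and
\begin{equation}\label{Einv}
 \norm{J''(u)^{-1}\zeta-R^{-1}\zeta}_\infty\le C_\eta\norm\zeta_1\qquad\text{for all }\zeta\in L^2 .
\end{equation}
\item If $h_t''(e(t))\ge\nu I$ a.e., where $0<\nu\le\alpha$, then $J''(u)\ge(\nu-C\eps^{1/4})I$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Testing with $w\one_E$ and using \eqref{EK} gives $\int_Ew^\top R(t)w\dd t\ge(\eta-C|E|)|E||w|^2$. Letting intervals $E$ shrink to a Lebesgue point of $R$ proves the first claim. Now put $v=J''(u)^{-1}\zeta$ and $v'=v-R^{-1}\zeta$. Then $J''(u)v'=-KR^{-1}\zeta$. Hence $\norm{v'}_2\le C_\eta\norm\zeta_1$, and so $\norm v_1\le C_\eta\norm\zeta_1$. Since also $v'=-R^{-1}Kv$, estimate \eqref{Einv} follows from \eqref{EK}.

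(ii) The set $E=\{|e|>\sqrt\eps\}$ has measure at most $\sqrt\eps$. For $v\in L^2$, put $v_1=\one_Ev$ and $v_2=v-v_1$. Then
\[
 \langle J''(u)v,v\rangle=\langle Rv_1,v_1\rangle+\langle J''(u)v_2,v_2\rangle+\langle Kv_1,v\rangle+\langle Kv_2,v_1\rangle .
\]
By \eqref{ER}, the first term is at least $(\nu-C\eps)\norm{v_1}_2^2$. Outside $E$ we have $|R-\bar R|\le C\sqrt\eps$. Together with \eqref{EK} and $\omega\le\eps$, this bounds the second term from below by $(\alpha-C\sqrt\eps)\norm{v_2}_2^2$. The last two terms have absolute value at most $C\norm{v_1}_1\norm v_1\le C\eps^{1/4}\norm v_2^2$.
\end{proof}

In particular, $h_t''(0)=\bar R(t)\ge\alpha I$ a.e.

\subsection{Expansion of the Newton step}

\begin{theorem}[Pointwise expansion]\label{Tstep}
Let \assume{} hold and let $0<\nu\le\alpha$. There is $\delta_\nu\in(0,1]$ with the following property. If
\begin{equation}\label{stephyp}
 \eps\le\delta_\nu\qquad\text{and}\qquad h_t''(e(t))\ge\nu I\quad\text{a.e.},
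\end{equation}
then $J''(u)\ge\frac\nu2I$ and
\begin{equation}\label{step}
 |e^+(t)-N_t(e(t))|\le C_\nu\bigl(\eps|e(t)|+\omega\bigr)\qquad\text{for a.e. }t .
\end{equation}
Moreover,
\begin{equation}\label{stepnorm}
 \norm{e^+}_\beta\le C_\nu\min\{1,\norm e_\infty\}\norm e_\beta\qquad\text{for all }\beta\in[1,\infty].
\end{equation}
\end{theorem}

\begin{proof}
For small $\delta_\nu$, Lemma~\ref{Lcoer} gives $J''(u)\ge\frac\nu2I$ and $R\ge\frac\nu2I$. By \eqref{erroreq}, \eqref{Einv} and \eqref{Eres2},
\[
 \norm{e^+-R^{-1}\rho}_\infty\le C_\nu\norm\rho_1\le C_\nu\omega .
\]
Next,
\[
 R^{-1}\rho-N_t(e)=R^{-1}\bigl(\rho-\sigma_t(e)\bigr)+\bigl(R^{-1}-h_t''(e)^{-1}\bigr)\sigma_t(e).
\]
The first term is bounded by \eqref{Eres}, and the second is at most $C_\nu\eps|e|$ by \eqref{ER}. This proves \eqref{step}.

With $a=\min\{1,\norm e_\infty\}$ we have $\mu(|e|)\le a|e|$, $\eps\le Ca$ and $\omega\le a\eps$. Hence \eqref{step} and \eqref{Nbounds} give $|e^+(t)|\le C_\nu a(|e(t)|+\eps)$, which implies \eqref{stepnorm}.
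\end{proof}

\section{The radius of convergence in \texorpdfstring{$L^\infty$}{L-infinity}}

In this section $\lambda\ge\alpha$ is any number with $\bar R(t)\ge\lambda I$ a.e.

\subsection{An enlarged convergence neighborhood}

We do not require the $L^\infty$-error to decrease in the first step. Instead we prove contraction in the norm
\[
 \norm v_*=\max\bigl\{\norm v_\infty,\ \lambda^{-1/2}\norm v_4\bigr\},
\]
which is equivalent to $\norm\cdot_\infty$ for fixed $\lambda$.

\begin{theorem}\label{Tradius}
Let \assume{} hold. There is $\Lambda\ge1$, depending only on $T,L,|x_0|$ and $\norm{\bar u}_1$, such that $\norm{e^0}_*\le\alpha/(12\Lambda^2)$ implies
\begin{equation}\label{starquad}
 J''(u^k)\ge\frac\alpha2I,\qquad \norm{e^{k+1}}_*\le\frac{6\Lambda^2}\alpha\norm{e^k}_*^2\le\frac12\norm{e^k}_*\qquad(k\ge0).
\end{equation}
In particular, Newton's method converges quadratically to $\bar u$ in $L^\infty$ whenever
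\begin{equation}\label{radius}
 \norm{u^0-\bar u}_\infty\le\frac{\alpha}{12\Lambda^2}\min\bigl\{1,\ T^{-1/4}\sqrt\lambda\bigr\}.
\end{equation}
\end{theorem}

Since $\lambda\le\norm{\bar R}_\infty\le C$, the radius \eqref{radius} is at least $\alpha\sqrt\lambda/C\ge\alpha^{3/2}/C$.

\begin{proof}
By Lemmas~\ref{Lbasic} and~\ref{Lres}, we can choose $\Lambda\ge\max\{1,T\norm{\bar R}_\infty\}$ such that, whenever $\eps\le1$,
\begin{gather*}
 \norm{R-\bar R}_\infty\le\Lambda\norm e_\infty,\qquad \norm{(J''(u)-J''(\bar u))v}_2\le\Lambda\norm e_\infty\norm v_2,\\
 \norm{Kv}_\infty\le\Lambda\norm v_2,\qquad \norm\rho_2\le\Lambda\norm e_4^2,\qquad \norm\rho_\infty\le\Lambda\norm e_\infty^2 .
\end{gather*}
Let $s=\norm e_*\le\alpha/(12\Lambda^2)$. Then $\eps\le Ts\le1$, because $\alpha\le\norm{\bar R}_\infty$. Hence $J''(u)\ge\frac\alpha2I$ and $R\ge\frac\lambda2I$. Equation \eqref{erroreq} gives
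\[
 \norm{e^+}_2\le\frac{2\Lambda}\alpha\norm e_4^2\le\frac{2\Lambda\lambda}\alpha s^2 .
\]
Writing the same equation as $e^+=R^{-1}(\rho-Ke^+)$, we obtain
\[
 \norm{e^+}_\infty\le\frac{2\Lambda}\lambda\bigl(s^2+\norm{e^+}_2\bigr)\le\Bigl(\frac{2\Lambda}\lambda+\frac{4\Lambda^2}\alpha\Bigr)s^2\le\frac{6\Lambda^2}\alpha s^2 .
\]
Interpolation between these two bounds yields
\[
 \lambda^{-1}\norm{e^+}_4^2\le\lambda^{-1}\norm{e^+}_2\norm{e^+}_\infty\le\frac{12\Lambda^3}{\alpha^2}s^4\le\Bigl(\frac{6\Lambda^2}\alpha s^2\Bigr)^2 .
\]
Thus $\norm{e^+}_*\le6\Lambda^2s^2/\alpha\le s/2$, and \eqref{starquad} follows by induction. The last assertion follows from $\norm v_4\le T^{1/4}\norm v_\infty$.
\end{proof}

\subsection{Optimality of the radius}

Fix $\phi\in C^\infty(\RR)$, supported in $[\frac{19}{20},\frac{21}{20}]$, with $|\phi'|\le1$ and $\phi(s)=s-1$ near $s=1$. Then $|\phi|\le\frac1{20}$, and therefore $|\phi(s)|\le s^2/18$ for all $s$.

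\begin{theorem}\label{Tsharp}
There is an absolute constant $L$ with the following property. For all $0<\alpha\le\lambda\le\frac1{16}$ there is a problem with $T=2$, $n=2$, $m=1$ and $x_0=0$ such that:
\begin{enumerate}
\item $\bar u=0$ is the unique optimal control, \assume{} hold, and $\bar R\ge\lambda$;
\item from some $u^0$ with $\norm{u^0-\bar u}_\infty=\alpha\sqrt\lambda$, Newton's method reaches a nonoptimal stationary control in two steps and stays there. All its subproblems are coercive.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $A=[0,\lambda^2]$ and $B=[1,2]$, and put
\[
 \kappa=\lambda+\alpha,\qquad r=\alpha\sqrt\lambda,\qquad a_1=\frac{2\lambda+\alpha}\kappa\le2,\qquad a_2=\frac{2\lambda+\alpha}\lambda\le3 .
\]
Take the dynamics $\dot x_1=\one_Au$, $\dot x_2=\one_Bu$ and the costs
\[
 f(t,u)=\frac\kappa2u^2-a_1\alpha^3\one_A(t)\,\phi\Bigl(\frac u\alpha\Bigr),\qquad g(x)=-x_1x_2-a_2r^3\phi\Bigl(\frac{x_2}r\Bigr).
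\]
The second and third derivatives in $(x,u)$ are bounded by absolute constants, so Assumption~\ref{A1} holds with an absolute $L$.

(i) We have $J'(0)=0$ and $\bar R=\kappa\ge\lambda$. By the Cauchy--Schwarz inequality,
\[
 2|x_1(T)x_2(T)|\le2\lambda\norm{\one_Au}_2\norm{\one_Bu}_2\le\lambda\norm u_2^2 .
\]
Hence $Q=J''(0)$ satisfies $\langle Qu,u\rangle=\kappa\norm u_2^2-2x_1(T)x_2(T)\ge\alpha\norm u_2^2$. Since $r\le\alpha$,
\[
 J(u)\ge\frac\alpha2\norm u_2^2-\frac{a_1\alpha}{18}\norm{\one_Au}_2^2-\frac{a_2r}{18}\norm{\one_Bu}_2^2\ge\frac\alpha3\norm u_2^2 .
\]
As $J(0)=0$, this proves (i).

(ii) Write $[w,z]$ for the control $w\one_A+z\one_B$. Then $Q[w,z]=[\kappa w-z,\ \kappa z-\lambda^2w]$, and for $u=[w,z]$,
\[
 J'(u)=Qu-\zeta(u),\qquad \zeta(u)=\bigl[a_1\alpha^2\phi'(w/\alpha),\ a_2r^2\phi'(z/r)\bigr].
\]
Consider the controls
\[
 u^0=[0,r],\qquad u^1=[\alpha,\kappa\alpha],\qquad u^2=[\alpha,\lambda^2\alpha/\kappa].
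\]
Since $\lambda^2\alpha/\kappa\le\kappa\alpha\le2\sqrt\lambda\,r\le r/2$, every argument of $\phi$ at these controls is either equal to $1$ or at most $\frac12$. There $\phi''$ vanishes, so $J''(u^k)=Q$ for $k=0,1,2$. The Newton step from $u^k$ therefore leads to $Q^{-1}\zeta(u^k)$. Using $\kappa^2-\lambda^2=\alpha(2\lambda+\alpha)$, we find
\[
 Qu^1=[0,\ \alpha^2(2\lambda+\alpha)]=\zeta(u^0),\qquad Qu^2=[a_1\alpha^2,\ 0]=\zeta(u^1)=\zeta(u^2).
\]
Thus $u^0,u^1,u^2$ are consecutive iterates, $J'(u^2)=0$, and $u^2\ne0$.
\end{proof}

\section{Equivalent characterizations of convergence in weaker norms}

\subsection{The quadratic estimate in \texorpdfstring{$L^\beta$}{L-beta}}

\begin{theorem}\label{Tbeta}
Let \assume{} hold, let $1<\beta<\infty$, and put $\gamma=\min\{\beta,2\}$. The following are equivalent.
\begin{enumerate}
\item For a.e.\ $t$, the function $h_t$ is a quadratic polynomial.
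\item There are $r,c>0$ such that $\norm e_\beta\le r$ implies $J''(u)\ge\frac\alpha2I$ and $\norm{e^+}_\beta\le c\norm e_\beta^\gamma$.
\item For every $\tau>0$ there is $r>0$ such that, whenever $\norm e_\beta\le r$, equation \eqref{erroreq} has a solution with $\norm{e^+}_\beta\le\tau\norm e_\beta$.
\end{enumerate}
If they hold, Newton's method converges quadratically in $L^2$ from an $L^2$-ball of radius $\alpha/C$ about $\bar u$.
\end{theorem}

\begin{proof}
(i)$\Rightarrow$(ii). Here $h_t''\equiv\bar R(t)\ge\alpha I$ and $N_t\equiv0$. For small $r$, Theorem~\ref{Tstep} applies with $\nu=\alpha$ and gives $\norm{e^+}_\beta\le C_\alpha(\eps\norm e_\beta+\omega)$. It remains to note that $\eps\le C\norm e_\beta$ and $\omega\le\norm e_\gamma^\gamma\le C\norm e_\beta^\gamma$.

(ii)$\Rightarrow$(iii) holds because $\gamma>1$.

(iii)$\Rightarrow$(i). Suppose that, for some $w\in\RR^m$ and $a>0$, we have $|\sigma_t(w)|\ge a$ on a set of positive measure. Let $E$ be a subset of this set with small measure $s>0$, and take $e=w\one_E$. Then $\omega\le\eps=|w|s$, so \eqref{Eres} gives
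\[
 \norm\rho_\beta\ge as^{1/\beta}-C_ws .
\]
By Lemma~\ref{Lbasic}, $\norm{J''(u)v}_\beta\le C\norm v_\beta$. Hence (iii) and \eqref{erroreq} give $\norm\rho_\beta=o(s^{1/\beta})$ as $s\to0$. This is a contradiction, since $\beta>1$.

Thus, for a.e.\ $t$, the function $\sigma_t$ vanishes on $\mathbb Q^m$, and by continuity on $\RR^m$. For $s>0$ we get $\frac{\mathrm d}{\mathrm ds}\bigl(s^{-1}h_t'(sw)\bigr)=s^{-2}\sigma_t(sw)=0$. Comparing $s=1$ with $s\to0$ yields $h_t'(w)=h_t''(0)w$, which is (i).

Finally, assume (i). By Lemmas~\ref{Lbasic} and~\ref{Lres}, there is a constant $\Lambda'\ge\sqrt T\norm{\bar R}_\infty$ of type $C$ such that, for $\eps\le1$,
\[
 \norm{(J''(u)-J''(\bar u))v}_2\le\Lambda'\norm e_2\norm v_2,\qquad \norm\rho_2\le\Lambda'\norm e_2^2 .
\]
If $\norm e_2\le\alpha/(4\Lambda')$, then $\eps\le1$, $J''(u)\ge\frac\alpha2I$ and $\norm{e^+}_2\le\frac{2\Lambda'}\alpha\norm e_2^2\le\frac12\norm e_2$.
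\end{proof}

If $b_{uu}$ and $f_{uu}$ do not depend on $u$, then $h_t''$ is constant and (i) holds. The converse fails; see Example~\ref{Ex1}.

\subsection{Quadratic convergence without a structural assumption}

Failure of the one-step estimate does not rule out fast convergence from controls that are far from $\bar u$ in $L^\infty$. What matters is the behavior of the iterates $N_t^k$ of the maps \eqref{frozen}.

\begin{definition}\label{DP}
Let $W\subset\RR^m$ be bounded, with $0\in W$. \emph{Condition $\mathrm P(W)$} holds if there are $\nu>0$ and a sequence $s_k\to0$ such that, for a.e.\ $t$, all $w\in W$ and all $k\ge0$, the point $N_t^k(w)$ is defined and
\[
 h_t''(N_t^k(w))\ge\nu I,\qquad |N_t^k(w)|\le s_k .
\]
For $r>0$, let $\mathcal U(W,r)$ be the set of controls with $e(t)\in W$ a.e.\ and $\norm e_1\le r$.
\end{definition}

\begin{lemma}\label{Lshadow}
Let \assume{} hold, and let $0<\nu\le\alpha$, $M>0$ and $k\ge0$. There are $r>0$ and $D\ge1$ with the following property. Suppose that $\norm{e^0}_\infty\le M$, that $\eps_0\le r$, and that the functions $w^j(t)=N_t^j(e^0(t))$ satisfy $h_t''(w^j(t))\ge\nu I$ a.e.\ for $0\le j<k$. Then $u^0,\dots,u^{k-1}$ satisfy \eqref{stephyp} with $\nu/2$ in place of $\nu$, and
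\begin{equation}\label{shadow}
 \norm{e^j-w^j}_\infty\le D\eps_0,\qquad \norm{e^j}_\beta\le D\norm{e^0}_\beta\qquad(0\le j\le k,\ 1\le\beta\le\infty).
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{Nbounds}, the functions $w^0,\dots,w^k$ are bounded by a constant $M'=C_{\nu,M,k}$. The bounds \eqref{shadow} are trivial for $j=0$. Suppose that they hold for some $j<k$. Since $h_t''$ is Lipschitz, after decreasing $r$ we have
\[
 \eps_j\le\delta_{\nu/2},\qquad h_t''(e^j(t))\ge\tfrac\nu2I\ \text{ a.e.},\qquad \norm{e^j}_\infty\le M'+1 .
\]
So Theorem~\ref{Tstep} applies at $u^j$ and gives $\norm{e^{j+1}}_\beta\le C_\nu\norm{e^j}_\beta$. By \eqref{step} and \eqref{Nbounds},
\[
 |e^{j+1}-w^{j+1}|\le|e^{j+1}-N_t(e^j)|+|N_t(e^j)-N_t(w^j)|\le C_{\nu,M'}\bigl(\eps_j+\norm{e^j-w^j}_\infty\bigr).
\]
Thus \eqref{shadow} holds for $j+1$ with a larger $D$. The constants are adjusted at most $k$ times.
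\end{proof}

\begin{theorem}\label{Tbasin}
Let \assume{} hold, and let $W\subset\RR^m$ be bounded, with $0\in W$. The following are equivalent.
\begin{enumerate}
\item Condition $\mathrm P(W)$ holds.
\item There are $r,\eta,c>0$ and $q\in(0,1)$ such that, for all $u^0\in\mathcal U(W,r)$, $k\ge0$ and $\beta\in[1,\infty]$,
\[
 J''(u^k)\ge\eta I,\qquad \norm{e^{k+1}}_\beta\le c\norm{e^k}_\infty\norm{e^k}_\beta,\qquad \norm{e^k}_\beta\le c\,q^{2^k}\norm{e^0}_\beta .
\]
In particular, $u^k\to\bar u$ quadratically in $L^\infty$.
\item For some $\beta\in[1,\infty]$ there are $r,\eta>0$ and a sequence $\theta_k\to0$ such that $J''(u^k)\ge\eta I$ and $\norm{e^k}_\beta\le\theta_k\norm{e^0}_\beta$ for all $u^0\in\mathcal U(W,r)$ and $k\ge0$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i)$\Rightarrow$(ii). We may assume $\nu\le\alpha$ in Definition~\ref{DP}. Let $c_0$ be the constant in \eqref{stepnorm} for the parameter $\nu/2$. Choose $s>0$ so small that
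\[
 c_0s\le\tfrac12,\qquad Ts\le\delta_{\nu/2},\qquad h_t''(w)\ge\tfrac\nu2I\quad\text{for }|w|\le s\text{ and a.e. }t .
\]
Choose $k_0$ with $s_{k_0}\le s/2$. For small $r$, Lemma~\ref{Lshadow} shows that Theorem~\ref{Tstep} applies to the first $k_0$ steps and that $\norm{e^{k_0}}_\infty\le s/2+Dr\le s$. By induction the theorem applies to all later steps too, and $c_0\norm{e^{k_0+j}}_\infty\le2^{-2^j}$. Inserting this in \eqref{stepnorm} gives
\[
 \norm{e^{k_0+j}}_\beta\le2^{1-2^j}\norm{e^{k_0}}_\beta\le2D\,2^{-2^j}\norm{e^0}_\beta .
\]
Together with \eqref{shadow}, this proves (ii) with $\eta=\nu/4$, $c=\max\{c_0,2D\}$ and $q=2^{-2^{-k_0}}$.

(ii)$\Rightarrow$(iii) is immediate.

(iii)$\Rightarrow$(i). We may assume $\eta\le\alpha$ and $\theta_k\ge0$. Fix $w\in W$. We prove by induction on $k$ that
\begin{equation}\label{induct}
 h_t''(N_t^k(w))\ge\eta I,\qquad |N_t^k(w)|\le\theta_k|w|\qquad\text{for a.e. }t .
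\end{equation}
Assume this for all indices smaller than $k$; for $k=0$ nothing is assumed. Then $\chi(t)=N_t^k(w)$ is a bounded measurable function. Let $E$ be any measurable set of small measure $s>0$, and take $e^0=w\one_E$. Then $u^0\in\mathcal U(W,r)$. Since $N_t(0)=0$ and $h_t''(0)\ge\eta I$, Lemma~\ref{Lshadow} applies and gives
\[
 \norm{e^k-\chi\one_E}_\infty=O(s),\qquad \eps_k=O(s),
\]
with constants independent of $E$. By Lemma~\ref{Lcoer}(i) and \eqref{ER}, applied at $u^k$,
\[
 h_t''(\chi(t))\ge(\eta-O(s))I\qquad\text{for a.e. }t\in E .
\]
Furthermore,
\[
 \norm{\chi\one_E}_\beta\le\norm{e^k\one_E}_\beta+O(s)s^{1/\beta}\le\bigl(\theta_k|w|+O(s)\bigr)s^{1/\beta}.
\]
If one of the inequalities \eqref{induct} failed on a set of positive measure, it would fail by a fixed margin on some set of positive measure. Choosing $E$ inside that set and letting $s\to0$ would contradict one of the last two displays. This proves \eqref{induct}.

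Outside a single null set of times, \eqref{induct} holds for all $k$ and all $w$ in a countable dense subset of $W$. For each such $t$, the set $\{h_t''\ge\eta I\}$ is closed and $N_t$ is continuous on it. By induction on $k$, \eqref{induct} therefore extends to all $w\in W$. This is $\mathrm P(W)$.
\end{proof}

\begin{remark}
Let $\ell>0$ be a common Lipschitz constant of the maps $h_t''$, and let $\lambda$ be as in Section~4. By \eqref{sigma}, $|N_t(w)|\le\frac{\ell|w|^2}{2(\lambda-\ell|w|)}$ for $|w|<\lambda/\ell$. Hence $\mathrm P(W)$ holds for every ball about $0$ of radius less than $2\lambda/(3\ell)$, the classical radius of \cite{Rheinboldt,TW}. Under the hypotheses of \cite[Theorem~5.4]{FZ} alone, an initial error that is small enough in $L^1$ may therefore have any amplitude below this value. Here $\alpha$ affects only the required smallness in $L^1$.
\end{remark}

\begin{remark}
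The quadratic rates carry over to the gradients. Indeed, $J'(u^k)=J''(u^k)(e^k-e^{k+1})$. When the subproblems are uniformly coercive and $\eps_k\le1$, the operators $J''(u^k)$ and their inverses are uniformly bounded in every norm $\norm\cdot_\beta$, by \eqref{EK} and \eqref{Einv}. So $\norm{J'(u^k)}_\beta$ is comparable to $\norm{e^k}_\beta$ as soon as $\norm{e^{k+1}}_\beta\le\frac12\norm{e^k}_\beta$.
\end{remark}

For scalar controls, $\mathrm P(W)$ can be tested without following long orbits. We use Coppel's theorem \cite{Coppel}: if a continuous self-map of a compact interval has no orbit of least period two, then each of its orbits converges to a fixed point.

\begin{proposition}\label{Pscalar}
Let \assume{} hold with $m=1$, and let $h_t'(w)$ and $h_t''(w)$ be continuous on $[0,T]\times\RR$. Then $\mathrm P(W)$ holds for every bounded $W\ni0$ if and only if $h_t''(w)>0$ for all $(t,w)$ and no map $N_t$ has an orbit of least period two.
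\end{proposition}

\begin{proof}
By continuity and induction on $k$, the inequalities in $\mathrm P(W)$ extend from almost every $t$ to every $t$. This proves necessity.

For sufficiency, fix $t$ and write $N=N_t$. Since $h_t'(w)$ has the sign of $w$, so does $w-N(w)$. The continuous function $w-N^2(w)$ vanishes only at $0$, and $N(w)=O(w^2)$ near $0$. Thus $w-N^2(w)$ also has the sign of $w$.

Let $a>0$ and $a'=\min_{[0,a]}N\le0$. Then $N([0,a])\subset[a',a]$. Every $z\in[a',0]$ equals $N(w)$ for some $w\in[0,a]$, so $z\le N(z)=N^2(w)\le a$. Hence $[a',a]$ is invariant, and Coppel's theorem gives $N^k(a)\to0$. Negative starting points are treated symmetrically.

Finally, choose $s>0$ such that $|N_t(w)|\le|w|/2$ for all $t$ and all $|w|<s$. Every orbit enters $(-s,s)$, and by continuity the entrance time is locally bounded in $(t,w)$. It is therefore bounded on the compact set $[0,T]\times\overline W$. These orbits thus converge uniformly and stay in a compact set, on which $h_t''(w)$ has a positive lower bound.
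\end{proof}

\subsection{Convergence from a full ball}

We now drop the bound on $\norm{e^0}_\infty$. Suppose that there are $\nu>0$, $\theta\in[0,1)$ and $M_0\ge0$ such that
\begin{equation}\label{growth}
 h_t''(w)\ge\nu I,\qquad |N_t(w)|\le\theta|w|+M_0\qquad\text{for a.e. }t\text{ and all }w .
\end{equation}
The first inequality is necessary for uniform coercivity of $J''$ on a ball of $L^\beta$, $\beta<\infty$. To see this, apply Lemma~\ref{Lcoer}(i) and \eqref{ER} to $e=w\one_E$ and let $|E|\to0$. Given the first inequality, the second restricts only large $w$.

\begin{theorem}\label{Tball}
Let \assume{} and \eqref{growth} hold. The following are equivalent.
\begin{enumerate}
\item Condition $\mathrm P(W)$ holds for every bounded $W\ni0$.
\item There are $r,\eta,c>0$ and $q\in(0,1)$ such that, for every $u^0\in L^2$ with $\eps_0\le r$ and all $k\ge0$,
\[
 J''(u^k)\ge\eta I,\qquad |e^k(t)|\le cq^k\bigl(|e^0(t)|+\eps_0\bigr)\quad\text{a.e.}
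\]
\end{enumerate}
If they hold, $r$ can be chosen so that the convergence is quadratic in $L^\infty$ for every bounded $e^0$ with $\eps_0\le r$. Suppose in addition that
\begin{equation}\label{asympt}
 \bigl|H_{uu}(t,x,\bar u(t)+w,p)w-H_u(t,x,\bar u(t)+w,p)\bigr|\le M_1
\end{equation}
for some $M_1$, a.e.\ $t$, all $w$, and $|x-\bar x(t)|+|p-\bar p(t)|\le1$. Then the constants can be chosen so that every $u^0\in L^2$ with $\eps_0\le r$ satisfies
\[
 \norm{e^k}_\infty\le c\,q^{2^k},\qquad \norm{e^{k+1}}_\infty\le c\norm{e^k}_\infty^2\qquad(k\ge1).
\]
\end{theorem}

\begin{proof}
(ii)$\Rightarrow$(i). Integrate in $t$ and apply Theorem~\ref{Tbasin} with $\beta=1$.

(i)$\Rightarrow$(ii). We may assume $\nu\le\alpha$. Choose $M>0$ with $M_0/(1-\theta)\le M/32$, and let $W$ be the closed ball of radius $M$ about $0$. By \eqref{Nbounds} and $\mathrm P(W)$, we have $|N_t^k(w)|\le|w|\prod_{j<k}(C_\nu s_j)$ on $W$. So there is an integer $l\ge1$ with
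\[
 \theta^l\le\tfrac1{32},\qquad |N_t^l(w)|\le\tfrac1{16}|w|\quad\text{for a.e. }t\text{ and all }w\in W .
\]
Below, $c$ denotes constants independent of $u^0$ and $t$. As long as $\eps_j\le\delta_\nu$, Theorem~\ref{Tstep} gives $J''(u^j)\ge\frac\nu2I$ and $|e^{j+1}|\le c(|e^j|+\omega_j)$. Hence $\eps_{j+1}\le c\eps_j$ and, by \eqref{mu}, $\omega_{j+1}\le c\omega_j$. For small $\eps_0$ the theorem therefore applies to the first $l$ steps, and for $j<l$,
\begin{equation}\label{block}
\begin{gathered}
 |e^j(t)|\le c\bigl(|e^0(t)|+\omega_0\bigr),\\
 |e^{j+1}(t)-N_t(e^j(t))|\le a(t):=c\bigl(\eps_0|e^0(t)|+\omega_0\bigr).
\end{gathered}
\end{equation}
If $|e^0(t)|>M$, then \eqref{growth} gives
\[
 |e^l(t)|\le\theta^l|e^0(t)|+\frac{M_0+a(t)}{1-\theta}\le\frac{|e^0(t)|}{16}+c\,a(t).
\]
If $|e^0(t)|\le M$, the points $e^j(t)$ and $N_t^j(e^0(t))$, $j<l$, lie in a fixed ball. The Lipschitz bound in \eqref{Nbounds} then gives $|e^l(t)-N_t^l(e^0(t))|\le c\,a(t)$, and the same final estimate follows. Thus, for small $\eps_0$, using \eqref{mu} again,
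\begin{equation}\label{contract}
 |e^l(t)|\le\frac{|e^0(t)|}{12}+c_1\omega_0,\qquad \omega_l\le\frac{\omega_0}3+4Tc_1^2\omega_0^2\le\frac{\omega_0}2,
\end{equation}
where $c_1$ is a fixed constant.

By \eqref{omega}, there is $r>0$ such that $\omega_0\le r$ guarantees the required smallness of $\eps_0$. This condition holds if $\eps_0\le r$, and by \eqref{contract} it is inherited by $u^l$. Repeating the argument gives
\[
 \omega_{il}\le2^{-i}\omega_0,\qquad |e^{il}(t)|\le12^{-i}|e^0(t)|+3c_12^{-i}\omega_0\qquad(i\ge0).
\]
The first bound in \eqref{block} covers the intermediate indices. This proves (ii) with $q=2^{-1/l}$ and $\eta=\nu/2$.

Theorem~\ref{Tstep} applies at every step, so $\norm{e^{k+1}}_\infty\le c\norm{e^k}_\infty^2$. If $e^0$ is bounded, (ii) gives $\norm{e^k}_\infty\to0$, and the convergence is quadratic.

Finally, assume \eqref{asympt}. With all coefficients taken at $u^0$, equation \eqref{erroreq} reads
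\[
 Re^1=\bigl(H_{uu}[\cdot]e^0-H_u[\cdot]\bigr)+K(e^0-e^1).
\]
For small $r$, estimate \eqref{ER} allows us to use \eqref{asympt}. Hence $\norm{e^1}_\infty\le\frac2\nu\bigl(M_1+C(\eps_0+\eps_1)\bigr)\le c$. Since $\eps_1\le c\eps_0$, Theorem~\ref{Tbasin} applies to the initial control $u^1$ after $r$ is decreased once more.
\end{proof}

\subsection{Examples}

In all examples $m=n=1$, $T=1$, $x_0=0$ and $g=0$. The control $\bar u=0$ is optimal, $\bar x=\bar p=0$, and \assume{} hold with $\alpha=1$. None of the examples satisfies the structural hypothesis of \cite[Theorem~5.5]{FZ}.

\begin{example}\label{Ex1}
Let $b=\sin(x+u)$ and $f=\frac12(x^2+u^2)$. Then $h_t(w)=w^2/2$. By Theorem~\ref{Tbeta}, Newton's method converges quadratically in $L^2$ from an $L^2$-ball, although the dynamics are nonlinear in the control.
\end{example}

\begin{example}
Let $b=u$ and $f=\frac12(x^2+\sin^2u)$, as in \cite[Example~3.8]{FZ}. Then $h_t''(w)=\cos2w$ and $N_t(w)=w-\frac12\tan2w$. Let $w_*\approx0.5828$ be the root of $\tan2w=4w$ in $(0,\pi/4)$. For $0<|w|\le a<w_*$,
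\[
 \frac{|N_t(w)|}{|w|}\le\frac{\tan2a}{2a}-1<1,
\]
whereas $N_t(\pm w_*)=\mp w_*$. Hence the assertions of Theorem~\ref{Tbasin} hold for $W=[-a,a]$ exactly when $a<w_*$.
\end{example}

\begin{example}
Let $b=\sin x+\tanh u$ and $f=\frac12(x^2+u^2+\log\cosh u)$. Then $1\le h_t''\le\frac32$, so $|N_t(w)|\le|w|/2$ by \eqref{sigma}. Since $H_u=u+\frac12\tanh u+p\cosh^{-2}u$, condition \eqref{asympt} holds as well. By Theorem~\ref{Tball}, every $u^0\in L^2$ in a fixed $L^1$-ball generates a sequence that converges quadratically in $L^\infty$. Yet $h_t$ is not quadratic, so the one-step quadratic estimate fails on every $L^2$-ball.
\end{example}

\begin{example}
Without \eqref{asympt}, an unbounded initial error can make the convergence merely linear. Let $b=0$ and $f=h(u)$, where $h(0)=0$ and, with $\phi$ from Section~4,
\[
 h'(w)=w+\frac17\sum_{j\ge1}8^j\phi(8^{-j}w).
\]
The summands have disjoint supports, $h'''$ is bounded, and $\frac67\le h''\le\frac87$. Hence $|N_t(w)|\le|w|/3$, and Theorem~\ref{Tball}(ii) holds. Here $u^{k+1}(t)=N_t(u^k(t))$ exactly, and $N_t(8^j)=8^{j-1}$ for $j\ge1$.

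For $0<\delta\le1$, choose disjoint sets $E_j$ with $|E_j|=\delta^2\,256^{-j}$, and let $u^0=\sum_{j\ge1}8^j\one_{E_j}$. Then $\norm{u^0}_2\le\delta$ and $u^k=1$ on $E_k$. Therefore
\[
 \delta\,16^{-k}\le\norm{u^k-\bar u}_2\le\delta\,3^{-k}\qquad(k\ge1).
\]
\end{example}

\end{document}
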